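# The Price of Memory in Online Learning on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic algorithm for online learning on the sphere stores one vector, and its loss bound depends on a start close to the target. We ask what a deterministic learner can guarantee on noise free data when no such start is known. With unlimited memory the best cumulative loss in $\mathbb R^n$ is $n-1$. We show that with $B$ bits it is $n\ln(n^2/B)+O(n\ln\ln n)$, for polynomial horizons of at least $n\ln^2n$ trials and for $B$ between a constant times $n\ln n$ and $n^2$. Restarting a geodesic update from each coordinate axis in turn is therefore optimal at nearly linear memory, including the leading constant. The lower bound rests on a geometric inequality for families of subspaces from which every selection spans $\mathbb R^n$. We also show that the number of large mistakes drops from superpolynomial to $O(n\ln n)$ at $\frac12n\log_2n$ bits.

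## 1 Introduction

Krakowski, Mahony, Williamson and Warmuth [1] studied a learner that predicts a unit vector $p_t$, receives a unit instance $x_t$ orthogonal to an unknown target $p_\star$, and pays $\langle p_t,x_t\rangle^2$. Their algorithm moves along geodesics and has bounded cumulative loss if it starts within distance $\pi/3$ of the target. Some such condition is needed. If $p_0$ is orthogonal to $p_\star$ and every instance equals $p_0$, the algorithm never moves.

There are two obvious deterministic remedies. One is to remember all the instances, which takes about $n^2$ numbers and gives loss $n-1$. The other is to keep a single vector and try $n$ orthogonal starts, which gives loss about $n\ln n$. The second seems wasteful, since each restart discards everything seen so far. Can a learner with little memory do better?

In this paper we show that, to leading order, it cannot. More generally, over polynomial horizons the best worst case loss with $B$ bits is
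$$n\ln\frac{n^2}{B}+O(n\ln\ln n).$$
Theorem 10 gives the precise range. The lower bound places no limit on computation, and all its instances are exactly orthogonal to one target.

Related problems have been studied with randomised learners. Warmuth and Kuzmin [2] minimise variance online using an $n\times n$ parameter, and recent work on online PCA uses linear memory against an oblivious adversary [3]. Following the work of Raz on parities [4], Dagan, Kur and Shamir [5] proved that $\Omega(n^2)$ bits are needed to output a vector nearly orthogonal to an entire stream. This is the closest memory bound we know, but it concerns the final output rather than the cumulative loss. There are also lower bounds for regression to high accuracy [6,7], for convex optimisation [8] and for deterministic prediction with experts [9]. We know of no earlier result that improves on $n-1$ for the present problem. The usual device of drawing the target from a fixed distribution does not help here, since a random start then has expected loss $\ln n+O(1)$.

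Instead we record which blocks of instances lead the learner from one memory state to another, and choose the target last. This raises a question in the spirit of the Frankl–Rödl theorem [10]: how large must several families of subspaces be before some hyperplane contains a member of each? For families of lines of measure at least $e^{-cn}$, information is provided by the sampling theorem of Klartag and Regev [11]. We need far smaller families and subspaces of nearly linear dimension. Theorem 4 treats these with the sharp leading exponent.

## 2 Preliminaries and Notation

In trial $t=0,\dots,T-1$ the learner predicts $p_t\in\mathbf S^{n-1}$, receives $x_t\in\mathbf S^{n-1}$ and incurs the loss $\mathcal L_t(p_t)=\langle p_t,x_t\rangle^2$. A sequence is *noise free* if some $p_\star\in\mathbf S^{n-1}$ is orthogonal to every $x_t$. We assume $n\ge3$.

**Definition 1.** *An algorithm with $B$ bits has a state $z_t\in\{0,1\}^B$, with $z_0$ fixed. Its prediction is a function of $t$ and $z_t$. Its update is $z_{t+1}=\mathfrak A_t(z_t,x_t)$, where each $\mathfrak A_t$ is an arbitrary Borel map. We write*
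$$\mathbf{loss}^*(n,B,T):=\inf_{\mathfrak A}\ \sup_{(x_t)\text{ noise free}}\ \sum_{t=0}^{T-1}\mathcal L_t(p_t).$$

Thus the learner sees the current instance exactly and has a free clock. Only what it carries between trials is counted.

Let $\mathbf G_{n,m}$ be the set of $m$-dimensional subspaces of $\mathbb R^n$, with rotation invariant probability measure $\sigma$. For a subspace $H$, let $P_H$ be the orthogonal projection and $d(v,H)=\|v-P_Hv\|$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. For positive definite $Q$ we put $\|v\|_Q=\|Q^{-1/2}v\|$. The volume of the parallelepiped with edges $w_1,\dots,w_u$ is $[w_1,\dots,w_u]$, taken to be 1 if $u=0$. The letter $C$ denotes absolute constants, which may change from line to line.

For a unit vector $u$ and $0<r\le1$,
$$\frac{r^{n-1}}n\le\sigma\{H\in\mathbf G_{n,1}:d(u,H)\le r\}\le r^{n-1}.\tag{1}$$
Indeed, the measure equals $I(r)/I(1)$, where $I(r)=r^{n-1}\int_0^1y^{n-2}(1-r^2y^2)^{-1/2}dy$ and $I(1)\le1$.

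## 3 Two Simple Algorithms

In this section we describe the two ends of the trade-off. Both arguments are standard, and for now we allow exact arithmetic.

### 3.1 Remembering Every Instance

Predict a vector orthogonal to all earlier instances. Loss occurs only when their span grows, so the total is at most $n-1$. No deterministic learner does better, since the first $n-1$ instances may be $x_t=p_t$.

### 3.2 Geodesic Steps with Restarts

Move $p_t$ along a great circle to the nearest point orthogonal to $x_t$:
$$p_{t+1}=\frac{p_t-\langle p_t,x_t\rangle x_t}{\sqrt{1-\mathcal L_t(p_t)}}.\tag{2}$$
This is the explicit update of [1] for the squared distance to the solution set, with $\eta=1/2$. It is also a normalised Kaczmarz step [12] and a form of Oja's rule [13]. Since
$$\langle p_{t+1},p_\star\rangle^2=\frac{\langle p_t,p_\star\rangle^2}{1-\mathcal L_t(p_t)},\tag{3}$$
the cumulative loss is at most $-\ln\langle p_0,p_\star\rangle^2$.

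Some coordinate vector $e_i$ satisfies $\langle e_i,p_\star\rangle^2\ge1/n$. Try $e_1,e_2,\dots$ in turn, abandoning a start when its accumulated loss exceeds $\ln n$ or when $x_t=\pm p_t$. The total loss is at most $n(1+\ln n)$.

## 4 Spanning Systems of Subspaces

In this section we prove the geometric inequality behind the lower bound. Two notions are needed.

**Definition 2.** *Borel families $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathbf G_{n,m}$ form a* spanning system *if $H_1+\dots+H_N=\mathbb R^n$ for every choice of $H_i\in\mathcal C_i$.*

**Definition 3.** *A probability measure $\mu$ on $\mathbf G_{n,m}$ is* $(s,D)$-spread *if*
$$\mu\{H:d(v,H)\le s\}\le\|v\|^{-D}\qquad\text{whenever }\|v\|\ge2.$$

**Theorem 4.** *There is an absolute constant $C_1\ge1$ such that every spanning system satisfies*
$$\prod_{i=1}^N\sigma(\mathcal C_i)\le\left(\frac{C_1\,m\ln^5(2nN)}{n}\right)^{n^2/2}.$$

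For example, let $\mathcal C_i$ consist of the lines $H$ with $d(e_i,H)<n^{-1/2}$, for $i=1,\dots,n$. A unit vector orthogonal to one line from each family would have all its coordinates smaller than $n^{-1/2}$ in absolute value. So this is a spanning system. By (1) its product of measures is at least $n^{-n^2/2-n}$, which shows that the coefficient $1/2$ in the exponent is best possible.

We first show that most vectors are orthogonal to some member of a spread family. Consequently a spanning system contains a family that is not spread, in every linear coordinate system. We then change coordinates repeatedly until these failures add up to a bound on volume.

### 4.1 Spread Families

The difficulty is to obtain exact orthogonality. We use a Fourier energy estimate, as in Kaufman's work on projections [14], together with the following inequality of Remez type.

**Lemma 5 (Kovrijkine [15, Lemma 1]).** *Let $\phi$ be analytic for $|z|<5$, with $|\phi(0)|\ge1$, and put $K=\max_{|z|\le4}|\phi(z)|$. If $A\subseteq[0,1]$ has Lebesgue measure $|A|>0$, then*
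$$\sup_{[0,1]}|\phi|\le(C/|A|)^{\log_2K}\sup_A|\phi|.$$

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $0<s\le1$, $0<D\le n$, $\lambda\ge\ln n$ and*
$$s^2D\ge C_0m\lambda^3.$$
*Let a compact family $\mathcal C\subseteq\mathbf G_{n,m}$ carry an $(s,D)$-spread measure $\mu$. Then the set $E$ of vectors orthogonal to no member of $\mathcal C$ has $\gamma(E)\le e^{-\lambda}$.*

*Proof.* Put $\alpha=e^{-\lambda}$, $\beta=e^{-D/20}$, $\nu=D/2$ and $\Omega=4\sqrt\nu/s$. The hypotheses give $n\ge D\ge C_0m\lambda^3$ and $s^{-2}\le n/C_0$. For large $C_0$ it follows that
$$12/s\le n,\quad\Omega\le n,\quad8m\le D,\quad6n^{2m}\le e^{D/20},\quad\beta\le\alpha/200.\tag{4}$$
The constants $C$ below do not depend on $C_0$. Suppose that $\gamma(E)>\alpha$.

*Angles.* For a subspace $L$ with $1\le\dim L\le2m$, let $\theta(H,L)$ be the minimum of $d(\xi,L)$ over unit vectors $\xi\in H$. This is the sine of the least angle between $H$ and $L$, so it is symmetric in them.

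For $0<y\le1$ take an $(sy/4)$-net of the unit sphere of $L$ with at most $(12/(sy))^{2m}$ points. If $\theta(H,L)\le sy/4$, then some net point $u$ has $d(u,H)\le sy/2$. Apply Definition 3 to $v=2u/y$ and use (4):
$$\mu\{H:\theta(H,L)\le sy/4\}\le\Big(\frac{12}{sy}\Big)^{2m}\Big(\frac y2\Big)^D\le y^{3\nu/2}.$$
Integrating this tail bound gives
$$\mathbb E_{H\sim\mu}\,\theta(H,L)^{-\nu}\le3(4/s)^\nu.\tag{5}$$

*A function that is small on $E$.* Let $d\xi$ be Lebesgue measure on $H$ divided by $(2\pi)^{m/2}$. A ball of radius $r$ then has measure $c_mr^m$ with $c_m\le1$. Define
$$g(q)=\varepsilon^{-m}\,\mathbb E_H\,e^{-\|P_Hq\|^2/(2\varepsilon^2)}=\mathbb E_H\int_He^{i\langle\xi,q\rangle-\varepsilon^2\|\xi\|^2/2}\,d\xi.$$
If $q\in E$, compactness gives $\min_{H\in\mathcal C}\|P_Hq\|>0$, so $g(q)\to0$ as $\varepsilon\to0$. We may therefore fix $0<\varepsilon\le m^{-1/2}$ such that
$$\gamma\{g\le\beta\}\ge\alpha.\tag{6}$$
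Write $g=f+h$, where $f$ is the part of the integral with $\|\xi\|\le\Omega$.

Fix $H_0\in\mathbf G_{n,m}$ and $b\in\mathbb R^n$, and let $w$ be standard Gaussian in $H_0^\perp$. Expand $|h(w+b)|^2$ using independent $H,H'\sim\mu$ and frequencies $\xi\in H$, $\xi'\in H'$. With $\theta=\theta(H,H_0+H')$,
$$\big|\mathbb E_w\,e^{i\langle\xi-\xi',w+b\rangle}\big|=e^{-d(\xi-\xi',H_0)^2/2}\le e^{-\theta^2\|\xi\|^2/2}\le(\nu/e)^{\nu/2}(\theta\|\xi\|)^{-\nu}.$$
By symmetry we may restrict to $\|\xi'\|\le\|\xi\|$ at the cost of a factor 2. Then (5) and (4) yield
$$\mathbb E_w|h(w+b)|^2\le6\Big(\frac{16\nu}{es^2}\Big)^{\nu/2}\int_\Omega^\infty mr^{2m-\nu-1}dr\le6e^{-D/4}\Omega^{2m}\le\beta^4.\tag{7}$$

*A random line.* Draw $H_0\sim\mu$, and then independent standard Gaussians $w\in H_0^\perp$ and $a\in H_0$. Put $q_\rho=w+\rho a$. By (7) and Markov's inequality, for each real $\rho$,
$$\Pr\{|h(q_\rho)|>\beta\}\le\beta^2\le\alpha/100.\tag{8}$$
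For $\rho>0$ the density of $q_\rho$ with respect to $\gamma$ is
$$\rho^{-m}\,\mathbb E_{H_0}\exp\big(\tfrac12(1-\rho^{-2})\|P_{H_0}q\|^2\big).\tag{9}$$

If $1\le\rho\le1+1/m$, this density is at least $1/e$. By (6) and (8), $|f(q_\rho)|\le2\beta$ then holds with probability at least $\alpha/3$. Let $A$ be the random set of $\rho\in[1,1+1/m]$ for which it holds. Since $m|A|\le1$ and $\mathbb E\,m|A|\ge\alpha/3$, we have $|A|\ge\alpha/(6m)$ with probability at least $\alpha/6$.

At $\rho_0=\varepsilon/\sqrt{1+\varepsilon^2}$ the density (9) equals $(1+\varepsilon^2)^{m/2}g\le2g$. Hence $g(q_{\rho_0})\le\alpha/100$ has probability at most $\alpha/50$. By (8), $|f(q_{\rho_0})|\ge\alpha/200$ except with probability $3\alpha/100$.

Finally, $\mathbb Ee^{\|a\|^2/4}=2^{m/2}$, so $\|a\|\le5\sqrt{m\lambda}$ except with probability $\alpha/100$. As $4/100<1/6$, some outcome satisfies
$$|A|\ge\frac\alpha{6m},\qquad|f(q_{\rho_0})|\ge\frac\alpha{200},\qquad\|a\|\le5\sqrt{m\lambda}.$$

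*The contradiction.* For this outcome, $\phi(z)=(200/\alpha)f(w+(\rho_0+2z)a)$ extends to an entire function with $|\phi(0)|\ge1$. Its maximum $K$ on $|z|\le4$ satisfies
$$\ln K\le\ln(200/\alpha)+m\ln\Omega+8\Omega\|a\|\le C\sqrt{Dm\lambda}/s.$$
The set $(A-\rho_0)/2\subseteq[0,1]$ has measure at least $\alpha/(12m)$, and $|\phi|\le400\beta/\alpha$ on it. Lemma 5 gives
$$1\le\exp\big(C\lambda\sqrt{Dm\lambda}/s\big)\cdot400\,e^{\lambda-D/20}.$$
Thus $s^2D\le Cm\lambda^3$, which is false when $C_0$ is large enough. $\square$

### 4.2 A Volume Estimate

We next bound how often a random subspace meets several given ellipsoids in vectors that enclose a large volume.

**Lemma 7.** *Let $m<n$, $Q\succeq I$, $s>0$ and $v_1,\dots,v_u\in\mathbb R^n$. For $H\in\mathbf G_{n,m}$ put*
$$F(H)=\max\big\{[w_1,\dots,w_u]^{n-m}:w_j\in H,\ \|w_j-v_j\|_Q\le s\big\},$$
*with $F(H)=0$ if there are no such vectors. Then*
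$$\int F\,d\sigma\le\big(2^ns^{n-m}\sqrt{\det Q}\big)^u.$$

*Proof.* The function $F$ is upper semicontinuous, hence measurable. The cases $u=0$ and $u>m$ are trivial.

Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$ and let $\omega_j=j\kappa_j$. Apply the linear Blaschke–Petkantschin formula [16, Theorem 7.2.1] once in $\mathbb R^n$ and once in $H$. For measurable $\psi\ge0$ this gives
$$\int_{(\mathbb R^n)^u}\psi=\prod_{j=0}^{u-1}\frac{\omega_{n-j}}{\omega_{m-j}}\int_{\mathbf G_{n,m}}\int_{H^u}\psi(y)\,[y_1,\dots,y_u]^{n-m}\,dy\,d\sigma(H).$$
By log-convexity of the gamma function, each ratio is at least $\omega_n/\omega_m\ge\kappa_n/\kappa_m$.

Take $\psi$ to be the indicator that $\|y_j-v_j\|_Q\le2s$ for all $j$. The left side is $(\kappa_n(2s)^n\sqrt{\det Q})^u$. Suppose $w_1,\dots,w_u$ attain $F(H)$. Since $Q\succeq I$, we have $\psi=1$ on the product of the Euclidean balls of radius $s$ about the $w_j$ in $H$. The function $[y_1,\dots,y_u]^{n-m}$ is convex in each argument separately. By Jensen's inequality the inner integral is therefore at least $(\kappa_ms^m)^uF(H)$, and the result follows. $\square$

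### 4.3 Proof of Theorem 4

The proof combines two familiar devices. One is to restrict a family to a part on which it is concentrated, as in communication complexity [17]. The other is rank one rescaling, as in linear programming [18].

Put $\lambda=\ln(2nN)$ and $P=\prod_i\sigma(\mathcal C_i)$. Suppose that $P>(C_1m\lambda^5/n)^{n^2/2}$. By inner regularity we may take the families to be compact. Since $P\le1$, we have $n>C_1m\lambda^5$. By choosing $C_1\ge C_0$ large we may therefore assume that $n$ is large, $m\le n/4$ and $\lambda\ge4$. Also $P\ge n^{-n^2/2}$. Define
$$D=\frac n\lambda,\qquad s^2=\frac{C_0m\lambda^4}n,\qquad\Delta=s^{-2(n-m)}.$$
Then $m/n\le s^2\le1/\lambda$ and $1<\Delta\le n^n$, and the numerical hypotheses of Lemma 6 hold.

*Restricting and rescaling.* Start with $Q_0=I$. Before step $j$ we have a matrix $Q_{j-1}\succeq I$ and compact subfamilies of positive measure. Normalise $\sigma$ on each subfamily and push it forward by $H\mapsto Q_{j-1}^{-1/2}H$.

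These $N$ measures cannot all be $(s,D)$-spread. Otherwise, since $Ne^{-\lambda}<1$, Lemma 6 would give a nonzero vector orthogonal to a member of each transformed family. But the transformed families form a spanning system.

Hence there are an index $i(j)$ and a vector $v_j$ with $r_j:=\|v_j\|_{Q_{j-1}}\ge2$ such that a fraction at least $r_j^{-D}$ of family $i(j)$ consists of subspaces containing a vector $w_j$ with
$$\|w_j-v_j\|_{Q_{j-1}}\le s.\tag{10}$$
Keep only these members of that family, and set $Q_j=Q_{j-1}+v_jv_j^\top$. The determinant is multiplied by $1+r_j^2\ge5$. Stop at the first step $M$ with $\det Q_M\ge\Delta$. Then $M\le1+\ln\Delta/\ln5\le n\lambda$.

*The measure retained.* For the steps before the last,
$$\prod_{j<M}r_j^D\le\Delta^{D/2}\le e^{n^2/2}.$$
So the family kept at step $M$ has measure at least $r_M^{-D}e^{-n^2/2}P$. Each of its members contains a vector $w_M$ satisfying (10), and $\|w_M\|\ge\|w_M\|_{Q_{M-1}}\ge r_M/2$. Lemma 7 with $u=1$ and $Q=Q_{M-1}$ bounds the same measure above by $4^nr_M^{-(n-m)}$.

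As $n-m-D\ge n/2$, we obtain $r_M^{n/2}\le4^n(en)^{n^2/2}\le n^{n^2}$, and so $r_M^D\le e^{2n^2}$. The product $P'$ of the measures of the final families therefore satisfies
$$P'\ge e^{-3n^2}P.\tag{11}$$

Now multiply $v_M$ by a number in $(0,1]$ so that $\det Q_M=\Delta$ exactly, leaving the families unchanged. Property (10) is preserved, because $w_M$ can be scaled in the same way.

*Every selection contains vectors of large volume.* Choose $H_i$ from each final family, and $w_j\in H_{i(j)}$ satisfying (10). Form the $n\times(n+M)$ matrices
$$V=(I\ \ v_1\ \cdots\ v_M),\qquad W=(I\ \ w_1\ \cdots\ w_M).$$
The first $n+j-1$ columns $V_{j-1}$ of $V$ satisfy $V_{j-1}V_{j-1}^\top=Q_{j-1}$. So (10) gives $w_j-v_j=V_{j-1}c_j$ with $\|c_j\|\le s$. Thus $W=VU$, where $U$ is triangular with unit diagonal. The matrix $G=UU^\top$ has determinant 1 and trace at most $n+M+Ms^2\le M+2n$.

Let $G_1$ and $G_2$ be the compressions of $G$ to the row space of $V$ and to its $M$-dimensional orthogonal complement. Fischer's inequality gives $\det G_1\det G_2\ge1$. The inequality of arithmetic and geometric means gives $\det G_2\le(1+2n/M)^M\le e^{2n}$. Therefore
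$$\det WW^\top=\Delta\det G_1\ge\Delta e^{-2n}.$$

By the Cauchy–Binet formula, $\det WW^\top=\sum_J[w_j:j\in J]^2$, summed over $J\subseteq\{1,\dots,M\}$ with $|J|\le n$. There are at most $(e\lambda)^n$ such sets. For one of them,
$$[w_j:j\in J]^2\ge\Delta(e^3\lambda)^{-n}.\tag{12}$$

*Counting.* Let $F_{J,i}$ be the function of Lemma 7 for $Q=Q_M$ and the vectors $v_j$ with $j\in J$ and $i(j)=i$. The volume of a parallelepiped is at most the product of the volumes obtained by splitting its edges into groups. Also $\|\cdot\|_{Q_M}\le\|\cdot\|_{Q_{j-1}}$. Hence (12) shows that, on the product of the final families,
$$\sum_J\prod_iF_{J,i}(H_i)\ge\big(\Delta(e^3\lambda)^{-n}\big)^{(n-m)/2}.$$
Since $s^{n-m}\sqrt\Delta=1$, Lemma 7 bounds the integral of each summand with respect to $\sigma^{\otimes N}$ by $2^{n|J|}\le2^{n^2}$. It follows that
$$P'\le(e\lambda)^n\,2^{n^2}\,(e^3\lambda)^{n^2/2}\,s^{(n-m)^2}.$$
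Here $(e\lambda)^n\le e^{n^2}$ and $s^{(n-m)^2}\le s^{n^2}(n/m)^{mn}\le(es)^{n^2}$. Together with (11) this gives
$$P\le(C\lambda s^2)^{n^2/2}=(CC_0m\lambda^5/n)^{n^2/2},$$
where $C$ does not depend on $C_1$. For $C_1\ge CC_0$ we have a contradiction. $\square$

## 5 Deriving an Algorithm for a Given Memory

A learner with room for $k$ vectors can try $k$ starts together. Partition the coordinates into $R=\lceil n/k\rceil$ blocks of size at most $k$. Put $\tau=1/(4R)$ and $\delta=1/(6n^2T)$.

The state is a block index and a matrix $W$. On entering a block, the columns of $W$ are set to the coordinate vectors of that block. Each trial proceeds as follows.

1. Predict a leading left singular vector $p_t$ of $W$.
2. Replace $W$ by $(I-x_tx_t^\top)W$, and round each entry towards zero to a multiple of $\delta$.
3. If the largest singular value of $W$ is below $\sqrt\tau$, enter the next block in cyclic order.

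For $k=1$, apart from rounding, the predictions within a block follow (2).

The columns always have norm at most 1, so each entry takes at most $12n^2T+1$ values. For $T\ge n$ the algorithm therefore uses at most $C_2kn\ln T$ bits, with $C_2\ge1$ absolute.

## 6 Analysis

In this section we bound the loss of the algorithm and then derive a matching lower bound from Theorem 4. Afterwards we consider still smaller memories.

### 6.1 Upper Bound for the Cumulative Loss

**Lemma 8.** *On a noise free sequence of length $T$, the algorithm of Section 5 has cumulative loss at most $n(1+\ln(4R))+1$.*

*Proof.* On some block, the coordinates of $p_\star$ have norm at least $R^{-1/2}=2\sqrt\tau$. This is the value of $\|W^\top p_\star\|$ on entering that block. The projection in step 2 does not change $W^\top p_\star$. Each rounding changes $W$ by at most $n\delta$ in Frobenius norm, and $Tn\delta\le\sqrt\tau$. So this block is never left, and no block is entered twice.

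Let $\varphi(y)=y/\tau$ for $y\le\tau$ and $\varphi(y)=1+\ln(y/\tau)$ for $y\ge\tau$. We measure progress by
$$\Phi(W)=\operatorname{tr}\varphi(W^\top W)\ge0.$$
The function $\varphi$ is concave and continuously differentiable, and hence so is $\operatorname{tr}\varphi$ on symmetric matrices.

The projection subtracts $W^\top x_tx_t^\top W$ from $W^\top W$. By concavity it decreases $\Phi$ by at least
$$x_t^\top W\varphi'(W^\top W)W^\top x_t\ge\langle p_t,x_t\rangle^2.$$
The inequality holds because the matrix on the left is positive semidefinite and, by step 3, has $p_t$ as an eigenvector with eigenvalue 1.

The gradient $2W\varphi'(W^\top W)$ of $\Phi$ has Frobenius norm at most $2\sqrt{k/\tau}\le6\sqrt n$. So each rounding increases $\Phi$ by at most $1/T$. The initial values of $\Phi$, summed over all blocks, equal $n(1+\ln(4R))$. Summing over the trials completes the proof. $\square$

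### 6.2 Lower Bound for the Cumulative Loss

We cut the trials into segments and fix the memory state between them. This is the rectangle argument of communication complexity [19].

**Lemma 9.** *Fix an algorithm with $B$ bits, integers $1\le m<n$ and $N\ge1$, and $0<\ell<1$. There are compact families $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathbf G_{n,m}$ with*
$$\sigma(\mathcal C_i)\ge2^{-B-1}\big((1-\ell)^{n/2}/n\big)^m$$
*and the following property. If they do not form a spanning system, then some noise free sequence causes loss at least $\ell$ in each of the first $Nm$ trials.*

*Proof.* Suppose the state at time $(i-1)m$ has been fixed. Supply $m$ independent uniform instances. Given the past, each has loss at least $\ell$ with probability at least $c=(1-\ell)^{n/2}/n$, by (1). So all $m$ do with probability at least $c^m$.

Among these tuples, a set of measure at least $2^{-B}c^m$ leads to the same state at time $im$. Fix that state. Choose a compact subset $X_i$ of this set, with at least half its measure, consisting of linearly independent tuples. Let $\mathcal C_i$ be the compact family of their spans. The span of a uniform tuple has law $\sigma$, which gives the stated measure.

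Any concatenation of tuples from $X_1,\dots,X_N$ passes through the fixed states and causes loss at least $\ell$ in every trial. If the families do not form a spanning system, some concatenation lies in a hyperplane. Take $p_\star$ to be its unit normal. $\square$

**Theorem 10.** *There is an absolute constant $C$ such that, for $n\ge C$, $T\ge n\ln^2n$ and $Cn\ln T\le B\le n^2$,*
$$n\ln\frac{n^2}B-7n\ln\ln n-Cn\ \le\ \mathbf{loss}^*(n,B,T)\ \le\ n\ln\frac{n^2}B+n\ln\ln T+Cn.$$

*Proof.* For the upper bound take $k=\lfloor B/(C_2n\ln T)\rfloor$ in Lemma 8. Then $R\le4C_2n^2\ln T/B$.

For the lower bound put
$$\ell=\frac1{\ln n},\qquad m=\Big\lceil\frac B{n\ell^2}\Big\rceil,\qquad\Lambda=\ln\frac n{C_1m(3\ln n)^5}.$$
Then $\ln(n^2/B)-7\ln\ln n-C\le\Lambda\le\ln n$. It suffices to force a loss of $n(\Lambda-6)$. We may thus assume $\Lambda>6$, and in particular $m<n$.

Let $N$ be the largest integer with $Nm\ell(1+5\ell)<n\Lambda$. Then $N\ge1$, $Nm\le n\ln^2n\le T$ and $\ln(2nN)\le3\ln n$.

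For large $n$ we have $-\ln(1-\ell)\le\ell+\ell^2$, $\ln n\le n\ell^2$ and $(B+1)\ln2\le B\le mn\ell^2$. So the families of Lemma 9 satisfy
$$-\ln\sigma(\mathcal C_i)\le\tfrac12mn\ell(1+5\ell).$$
Their product of measures therefore exceeds $e^{-n^2\Lambda/2}$. By Theorem 4 they do not form a spanning system. Lemma 9 now gives a noise free sequence with loss at least
$$Nm\ell\ge\frac{n\Lambda}{1+5\ell}-m\ell\ge n\Lambda-5n\ell\Lambda-n\ge n(\Lambda-6).$$
Repeating its last instance extends it to length $T$. $\square$

In particular, if $T=n^2$ and $B=\lfloor n^{2-a}\rfloor$ with $0<a<1$ fixed, the optimal loss is $(a+o(1))\,n\ln n$.

### 6.3 A Threshold for Mistake Bounds

Call a trial a *mistake* if its loss is at least $1/2$. For this criterion we can locate the memory at which a polynomial bound first becomes possible.

**Theorem 11.** *Some algorithm with $\frac12n\log_2n+Cn$ bits makes at most $n\lceil3\ln n\rceil$ mistakes on every infinite noise free sequence.*

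*Conversely, fix $0<\epsilon<1/2$ and let $n$ be sufficiently large. For every algorithm with at most $(\frac12-\epsilon)n\log_2n$ bits, some noise free sequence makes each of the first $\lfloor\exp(n^{\epsilon/2})\rfloor$ trials a mistake.*

*Proof.* Take a $1/(5\sqrt n)$-net of the sphere with at most $(1+10\sqrt n)^n$ points, and add $e_1,\dots,e_n$. Start at $e_1$. After each mistake apply (2) and round to the net, leaving $p_t$ unchanged if $x_t=\pm p_t$. After $\lceil3\ln n\rceil$ mistakes, restart from the next coordinate vector. The net point and two counters fit in the stated memory.

For some start, $|\langle p_t,p_\star\rangle|\ge n^{-1/2}$. From then on, by (3), each mistake multiplies this quantity by at least $\sqrt2-1/5>1.2$. As $1.2^{3\ln n}>\sqrt n$, that start is never abandoned.

For the converse apply Lemma 9 with $m=1$, $\ell=1/2$ and $N=\lfloor\exp(n^{\epsilon/2})\rfloor$. Put $s=n^{-1/2+0.9\epsilon}$. For large $n$ each family has measure at least $s^{n-1}$. By (1), its normalised measure is $(s,n-1)$-spread. Lemma 6 applies with $\lambda=2n^{\epsilon/2}$. Since $Ne^{-\lambda}<1$, some nonzero vector is orthogonal to a member of every family, and Lemma 9 gives the required sequence. $\square$

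## 7 Conclusion

We determined, to leading order, what a deterministic learner on the sphere pays for having neither a good start nor room for all the data. Restarting geodesic updates is optimal at nearly linear memory. Only nearly quadratic memory can remove the logarithmic factor.

Over polynomial horizons a gap of order $n\ln\ln n$ remains, so the leading term is not determined when $B$ is within a polylogarithmic factor of $n^2$. For a randomised learner, the lower bounds apply to each fixed outcome of its coin tosses. They do not apply to its expected loss against a target chosen in advance. It would be interesting to find the corresponding trade-off when the target is a subspace rather than a line.
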